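\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,natbib,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{conjecture}[theorem]{Conjecture}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\GOE}{\mathrm{GOE}}
\newcommand{\Splice}{\operatorname{Splice}}

\title{\bf Distributed Sparse PCA with a Weak Spike:
a Computation--Communication Gap under Planted Clique}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A distributed estimator should run quickly and communicate little. This paper
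shows that the two aims conflict in sparse principal component analysis (PCA).
Each of $K$ machines holds $m$ observations from
$\mathcal N(0,I_d+\theta uu^\top)$, where $u$ is an $s$-sparse unit vector. Put
$\nu=m\theta^2$. If $\nu\gtrsim s\log d$, one machine can estimate $u$ by
exhaustive search and announce it in $O(s\log d)$ bits. If
$K\nu\gtrsim s^2\log d$, the pooled problem can be solved in polynomial time.
Suppose that $m$ and $K$ are polynomially bounded in $d$, and that
$\theta\le d^{-\varepsilon}$ and $1\le\nu\le d^{-\varepsilon}\min(s^2,d)$ for a
fixed $\varepsilon>0$. Under the planted clique conjecture, we prove that every
polynomial-time protocol needs $d^{1-o(1)}/\nu$ bits to detect the spike,
whatever its number of rounds. The same bound holds for finding an enlarged
eigenspace, of dimension up to $d^{1-\varepsilon}$, that covers a constant
fraction of $u$. For detection with $K\gtrsim d/\nu$ machines, the bound is tight
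up to the factor $d^{o(1)}$. The proof generates the data of all machines from a
single graph, in such a way that a protocol with little communication cannot
notice the reuse, even after it has found the support of $u$.
\end{abstract}

\section{Introduction}

When data are spread over many machines, an estimator is judged by its accuracy,
its running time and the number of bits it transmits. For ordinary PCA these
goals are compatible once the local samples are large enough. \citet{Fan} average
local eigenprojectors in a single round. \citet{Garber} and \citet{Chen} run
several rounds of shift-and-invert iteration, preconditioned with the data of the
first machine, and reach the pooled accuracy for any number of machines.
\citet{Chen} also relax the target. Their estimator is an \emph{enlarged
eigenspace}, which only has to cover the leading eigenvectors. They propose
sparse PCA as a next problem for the distributed theory.

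We study this problem in the spiked model of \citet{JL}. Each of $K$ machines
holds $m$ independent observations from
\begin{equation}\label{eq:model}
\mathcal N(0,I_d+\theta uu^\top),\qquad \|u\|_2=1,\quad \|u\|_0\le s,
\end{equation}
with $0<\theta\le1$. The local signal-to-noise ratio is $\nu=m\theta^2$. Since
$u$ can be described in $O(s\log d)$ bits, one hopes for communication that
depends only logarithmically on $d$. The covering idea suggests a plan: first find
a small subspace that covers $u$, and then run ordinary distributed PCA inside
it. A single machine can carry out the first step by exhaustive search when
$\nu\gtrsim s\log d$, and in polynomial time when $\nu\gtrsim s^2\log d$.

Between these thresholds, the pooled problem is still easy as soon as
$K\nu\gtrsim s^2\log d$. There is then a slow protocol with short messages and a
fast protocol with long messages. Is there a fast protocol with short messages?

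Neither of the two existing kinds of lower bound answers this question.
Reductions from planted clique \citep{BR,WBS,GMZ,BBH18,BB} show that sparse PCA is
hard when the \emph{total} sample is too small, which is not the case here.
Communication and memory lower bounds for sparse and spiked models
\citep{Braverman,DS,RWYZ,DH,Garg} hold for machines with unlimited computing
power. Here such machines need only $O(s\log d)$ bits. Tradeoffs between
computation and communication are known for specially constructed functions under
cryptographic assumptions \citep{Harsha}, but we are not aware of one for sparse
PCA.

Our answer is negative for weak spikes. Assume the planted clique conjecture. Let
$m$ and $K$ be polynomially bounded, let $\theta\le d^{-\varepsilon}$, and let
$1\le\nu\le d^{-\varepsilon}\min(s^2,d)$, where $\varepsilon>0$ is any constant.
We prove two results, both for protocols with arbitrary interaction.

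First, detecting the spike in polynomial time takes $d^{1-o(1)}/\nu$ bits. With
$K\gtrsim d/\nu$ machines, this is matched by a test in which each participating
machine sends one bit about the trace of its sample covariance. That test makes no
use of sparsity. So in this range, sparsity saves an efficient test at most a
factor $d^{o(1)}$ in communication.

Second, enlarging the eigenspace does not avoid the bound. It applies to every
polynomial-time protocol that outputs a subspace of dimension at most
$d^{1-\varepsilon}$ containing a constant fraction of the squared norm of $u$. In
particular, it applies to estimating $u$.

For example, let $s=d^{0.1}$, $\theta=d^{-0.01}$ and $m=d^{0.17}$. With unlimited
time, one bit announces the presence of the spike and $O(d^{0.1}\log d)$ bits
announce its direction. The pooled data of $O(d^{0.05}\log d)$ machines make both
tasks easy. Under the conjecture, a polynomial-time protocol needs
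$d^{0.85-o(1)}$ bits for either task, with any polynomial number of machines.

A reduction of the usual kind cannot prove this. It would turn a hard graph into a
correctly distributed pooled sample, and would thereby solve planted clique. We
instead reuse one graph for all the machines. The pooled data are then far from
\eqref{eq:model}, but we control where the discrepancy lies. The columns on the
support of $u$ are fresh on every machine and have the correct law, although the
simulator does not know which columns they are. The reuse shows only through a
small set of noise columns, which we place at random positions. A protocol with
little communication learns almost nothing about those columns.

The construction of such a simulator is the main new step. Several of its
ingredients are known. Rejection kernels, graph cloning and the planting of
diagonal entries come from \citet{MW} and \citet{BBH18,BBH19}. \citet{BB} generate
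samples from a simulated covariance matrix, and \citet{BH} study further relations
between the spiked Wishart and Wigner models. Our Lemma~\ref{lem:heat} applies the
reverse heat flow idea of \citet{Erdos} to a whole Wishart matrix. The
information-theoretic step combines an inequality of \citet{Jayram} with the direct
sum method of \citet{BJKS}, as in \citet{Braverman}.

\subsection{Notations}

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a
matrix. The all-ones vector is $\one$, and $\one_S$ is the indicator of a set $S$.
The columns of $X$ indexed by $S$ form $X_S$. The letter $Z$, with or without
subscripts, denotes a fresh square matrix of independent standard normal entries,
and $\GOE$ denotes a fresh matrix $(Z+Z^\top)/\sqrt2$. The Wishart law
$\mathcal W_N(m)$ is that of $X^\top X$ for a standard normal
$X\in\R^{m\times N}$. The squared Hellinger distance is
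$h^2(p,p')=\frac12\sum(\sqrt p-\sqrt{p'})^2$. It is jointly convex, and it satisfies
$h^2\le\TV\le\sqrt2\,h$ and $h^2\le\mathrm{KL}/2$.

All limits are as $d\to\infty$, and $d$ is assumed large. We put $\ell=\log d$. A
quantity is \emph{negligible} if it is $d^{-\omega(1)}$. The constants $C,c_0>0$
may change from line to line.

\subsection{Paper organization}

Section~\ref{sec:setup} defines the problem and gives the simulation algorithms.
Section~\ref{sec:theory} states their properties and the resulting communication
bounds. Section~\ref{sec:discussion} lists what remains open. All proofs are in
Appendix~\ref{sec:proofs}.

\section{Problem Setups}\label{sec:setup}

Machine $k\in[K]$ holds $A_k\in\R^{m\times d}$. Under $\mathbb P_u$ all rows are
independent with law \eqref{eq:model}, and under $\mathbb P_0$ they are standard
normal. The parameters $s,\theta,m,K$ are known.

The machines have public and private random coins, and they write bits on a shared
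board. The board and the public coins determine who writes next and when the
protocol stops. A \emph{$B$-bit protocol} writes at most $B$ bits in total on every
input. Machine 1 is the central machine. It computes the output from the board,
the coins available to it and its own data, at no cost in communication. A family
of protocols runs in polynomial time if the total work of all machines is
polynomial in $d$. As is customary for reductions to Gaussian models, we allow real
arithmetic, standard matrix factorizations and exact normal and uniform draws; see
\citet{MW} for discretization.

Let $c\in(0,1)$. A protocol \emph{detects with advantage $c$} if
\[
\mathbb P_u(\text{output}=1)-\mathbb P_0(\text{output}=1)\ge c
\]
for every $u$ in \eqref{eq:model}. It \emph{$(D,c)$-covers} if it outputs an
orthogonal projector $\widehat P$ of rank at most $D$ such that
$\mathbb P_u(\|\widehat Pu\|^2\ge c)\ge c$ for every such $u$.

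\begin{assumption}\label{ass}
For a fixed $\varepsilon\in(0,1)$, and with $\nu=m\theta^2$,
\[
m,K\le d^{1/\varepsilon},\qquad \theta\le d^{-\varepsilon},\qquad
1\le\nu\le d^{-\varepsilon}\min(s^2,d).
\]
\end{assumption}

Our only unproved hypothesis is the standard one used, for example, by
\citet{BBH18}.

\begin{conjecture}[Planted clique]\label{conj}
Fix $\delta>0$. Along any sequence with $n\to\infty$ and
$\kappa\le n^{1/2-\delta}$, every sequence of randomized polynomial-time tests has
advantage $o(1)$ in distinguishing $G(n,1/2)$ from $G(n,1/2)$ with a clique planted
on $\kappa$ uniformly chosen vertices.
\end{conjecture}

We now describe the simulator. Its parameters are
\[
\gamma=\varepsilon/4,\qquad \kappa=\lceil\sqrt\nu\,d^\gamma\rceil,\qquad
N=\lceil\kappa^2d^\gamma\rceil,\qquad r=\sqrt{m\theta/\kappa},\qquad
\eta=d^{-1-1/\varepsilon}.
\]
Since $m\theta=\nu/\theta=\sqrt{m\nu}$, Assumption~\ref{ass} gives
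\begin{equation}\label{eq:par}
\begin{gathered}
d^\gamma\le\kappa\le s,\qquad d^{3\gamma}\le N\le5\nu d^{3\gamma}\le d/4,\\
9N\le m\theta,\qquad d^{3\gamma}/2\le r^2\le\sqrt m\,d^{-\gamma}.
\end{gathered}
\end{equation}
In particular $N/m\le d^{-\varepsilon}$.

Throughout, $S\subset[N]$ is either empty or of size $\kappa$, and the algorithms do
not know it. Let $\mathsf G_S(p)$ be the law of a symmetric $N\times N$ binary
matrix that equals one on $S\times S$, and whose other entries on and above the
diagonal are independent Bernoulli$(p)$. This is a planted clique graph with loops.
The simulator uses three operations.

\paragraph{Cloning.}
To clone a bit of density $p$ into $j$ bits, output $j$ ones if the bit is one.
Otherwise, output $j$ independent Bernoulli$(p^{1/j})$ bits conditioned on not all
being one. A Bernoulli$(p)$ input yields independent Bernoulli$(p^{1/j})$ outputs.

Fix $p=2^{-1/3}$ and $q=p^{1/8}$. A \emph{mask} is a binary $N\times N$ matrix that
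equals one on $S\times S$ and has independent Bernoulli$(q)$ entries elsewhere, with
no symmetry constraint. Cloning each entry on and above the diagonal of
$G\sim\mathsf G_S(p)$ into eight bits yields four independent masks. On the
diagonal, four of the eight bits are discarded.

\paragraph{Splicing.}
Let $\phi_\mu$ be the $\mathcal N(\mu,1)$ density. Let $\mathrm{RK}(1,\mu)$ be a draw
from $\phi_\mu$, and let $\mathrm{RK}(0,\mu)$ be a draw from the density proportional
to $(\phi_0-q\phi_\mu)_+$. The latter is obtained by rejection from $\phi_0$, with
acceptance probability at least $1-q$. Stopping after $d$ trials causes a negligible
error. Given matrices $T,F'$, a number $\beta>0$ and a mask $C$, put
$T'=F'+\beta Z$ and $\tau=\beta\sqrt{\ell^6-1}$. Using independent draws, define
\begin{equation}\label{eq:splice}
\Splice(T,F',\beta;C)_{ij}
=T_{ij}+\tau\,\mathrm{RK}\bigl(C_{ij},(T'_{ij}-T_{ij})/\tau\bigr).
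\end{equation}
Call a random matrix a \emph{copy of $F$ at level $\beta$} if its law is within
negligible total variation of that of $F+\beta Z$. Splicing overwrites the unknown
block $S\times S$ of a copy and raises its level from $\beta$ to $\beta\ell^3$
(Lemma~\ref{lem:splice}).

\paragraph{Padding.}
Let $T_i$ be independent copies of $F_i$ at levels $\beta_i$, and let $L_i$ be known
linear maps on $\R^{N\times N}$. To \emph{pad $\sum_iL_i(T_i)$ to level $\beta$}, add
an independent centered Gaussian matrix with covariance operator
$\beta^2\mathrm{Id}-\sum_i\beta_i^2L_iL_i^*$. Nothing is added if this operator is not
positive semidefinite. If $\beta\ge\sum_i\beta_i\|L_i\|$, where operator norms refer
to the Frobenius norm, the result is a copy of $\sum_iL_i(F_i)$ at level $\beta$.

\begin{algorithm}[!t]
\caption{Simulation of $N$ columns on one machine}\label{alg:local}
\begin{algorithmic}[1]
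\REQUIRE A symmetric binary $N\times N$ matrix $G$.
\STATE Clone $G$ into masks $C_1,\dots,C_4$.
\STATE Independently draw $\chi\ge0$ with $\chi^2\sim\chi^2_m$, a vector
$w\sim\mathcal N(0,I_N)$, and $\Gamma=Z/\sqrt\kappa$. Put
$a=w+\chi\sqrt{\theta/\kappa}\,\one$ and $M=\operatorname{diag}(a)+\Gamma$.
\STATE For $i=1,2$, put $U_i=\Splice(Z_i,\one\one^\top,1;C_i)$.
\hfill (level $\ell^3$)
\STATE Let $T_1$ be $\Gamma U_1$, padded to level $r\ell^3$.
\STATE Put $E=\Splice(T_1,0,r\ell^3;C_3)$. \hfill (level $r\ell^6$)
\STATE Let $T_2$ be $EM^\top+ME^\top-\Gamma U_2\Gamma^\top$, padded to level
$9r^2\ell^6$.
\STATE Put $Y=\Splice(T_2,aa^\top,9r^2\ell^6;C_4)$. \hfill (level $9r^2\ell^9$)
\STATE Draw an independent $V$ from Lemma~\ref{lem:heat}, with
$\sigma=9r^2\ell^9/\sqrt2$. Put $W=V+(Y+Y^\top)/2$.
\STATE Draw a uniform $O\in\R^{m\times N}$ with orthonormal columns.
\STATE \textbf{Output:} $X=OW^{1/2}$ if $W\succeq0$, and $X=0$ otherwise.
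\end{algorithmic}
\end{algorithm}

\begin{algorithm}[!t]
\caption{Running a protocol on one graph}\label{alg:global}
\begin{algorithmic}[1]
\REQUIRE A protocol and a matrix $G\sim\mathsf G_S(1/2)$.
\STATE Clone $G$ into three independent matrices $G_0,G_1,G_2\sim\mathsf G_S(p)$.
Set $G_0$ aside.
\STATE Draw a uniform injection $\pi:[N]\to[d]$.
\FOR{$k=1,\dots,K$}
\STATE Run Algorithm~\ref{alg:local} with fresh randomness, on $G_1$ if $k=1$ and on
$G_2$ otherwise.
\STATE Make column $i$ of the result column $\pi(i)$ of $A_k$. Fill the other columns
with independent standard normal entries.
\ENDFOR
\STATE \textbf{Output:} $\pi$ and the output of the protocol on $A_1,\dots,A_K$.
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:local} builds the Gram matrix of $N$ columns and then draws data
with that Gram matrix. A spiked Wishart matrix is the sum of a
$\mathcal W_N(m-1)$ matrix and an independent rank-one matrix $yy^\top$. Steps 3--7
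produce $yy^\top$ plus Gaussian noise, and step 8 absorbs that noise into the Wishart
part. The last splice overwrites the block $S\times S$ with quantities that do not
involve the graph, which is what makes the support columns fresh.
Algorithm~\ref{alg:global} hides the $N$ columns among $d$ coordinates and runs the
protocol.

\section{Theoretical Properties}\label{sec:theory}

Assumption~\ref{ass} is in force in Sections~\ref{sec:one} and~\ref{sec:many}. The
results there do not use Conjecture~\ref{conj}.

\subsection{Simulation of one machine}\label{sec:one}

The first lemma describes the effect of splicing.

\begin{lemma}\label{lem:splice}
Let $T$ be a copy of $F$ at level $\beta$, and let $C$ be an independent mask. Suppose
that all entries of $F$ and $F'$ lie in $[-\beta,\beta]$. Then
$\Splice(T,F',\beta;C)$ is a copy, at level $\beta\ell^3$, of the matrix that equals
$F'$ on $S\times S$ and $F$ elsewhere. Moreover, for any fixed $T$, $F'$ and value of
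the mask, the block $S\times S$ of the output has exactly the law of the same block
of $F'+\beta\ell^3Z$.
\end{lemma}

The second lemma says that a Wishart matrix contains a small independent Gaussian
component. It applies even when $m\ll N^3$, where the Wishart law itself is far from
Gaussian.

\begin{lemma}\label{lem:heat}
Let $0<\sigma^2\le(m-1)d^{-\gamma}$. There is a random symmetric $N\times N$ matrix
$V$, which can be sampled in time polynomial in $d$, such that the law of
$V+\sigma\,\GOE$ is within total variation $o(\eta)$ of $\mathcal W_N(m-1)$.
\end{lemma}

Let $\mathsf Q_G$ be the law of the output of Algorithm~\ref{alg:local} on a fixed
input $G$. Its target is the law $\mathsf P_S$ of an $m\times N$ matrix with
independent $\mathcal N(0,I_N+(\theta/\kappa)\one_S\one_S^\top)$ rows. A superscript
$S$ denotes the marginal law of the columns in $S$.

\begin{theorem}\label{thm:local}
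Let $G\sim\mathsf G_S(p)$ and $\overline{\mathsf Q}=\E_G\mathsf Q_G$.
Algorithm~\ref{alg:local} runs in polynomial time, and:
\begin{enumerate}
\item[(i)] $\E_G\,\TV(\mathsf Q_G^S,\mathsf P_S^S)\le\eta$;
\item[(ii)] $\TV(\overline{\mathsf Q},\mathsf P_S)=o(1)$, and
$\E_{\overline{\mathsf Q}}f\le3\,\E_{\mathsf P_S}f+\eta$ for every measurable $f$
with values in $[0,1]$.
\end{enumerate}
\end{theorem}

Part (ii) is the kind of guarantee that a single-machine reduction provides. Part (i)
is the additional property that we need. The support columns have the correct law
\emph{conditionally on the graph}, so they remain correct when the graph is reused.

\subsection{Simulation of a protocol}\label{sec:many}

In the \emph{ideal experiment}, $\pi$ is a uniform injection and the protocol receives
genuine data. These come from $\mathbb P_u$ with $u=\one_{\pi(S)}/\sqrt\kappa$ if
$|S|=\kappa$, and from $\mathbb P_0$ if $S=\emptyset$.

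\begin{theorem}\label{thm:global}
For every $S$ and every $B$-bit protocol, the laws of $(\pi,\text{output})$ in
Algorithm~\ref{alg:global} and in the ideal experiment are within total variation
\[
6\sqrt{NB/d}+o(1).
\]
\end{theorem}

\begin{remark}
Theorem~\ref{thm:global} places no limit on computation. A protocol may find the
support by exhaustive search and then compare the support columns across machines.
With $o(d/N)$ bits, it still cannot tell that the data were simulated.
\end{remark}

\subsection{The communication cost of polynomial time}

We can now state the main result.

\begin{theorem}\label{thm:main}
Suppose that Conjecture~\ref{conj} and Assumption~\ref{ass} hold, and fix
$c\in(0,1)$. Consider any polynomial-time family of $B$-bit protocols with
\[
B\le\frac{d^{1-\varepsilon}}{m\theta^2}.
\]
For all sufficiently large $d$, the protocol neither detects with advantage $c$ nor
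$(d^{1-\varepsilon},c)$-covers.
\end{theorem}

For comparison, we record three upper bounds. The first two are the familiar
exhaustive search \citep{VL} and diagonal thresholding \citep{JL}. In each case the
answer can be read from the board.

\begin{proposition}\label{prop:upper}
Let $\theta\le d^{-\varepsilon}$, $m\le d^{1/\varepsilon}$ and $\nu\ge1$, and let $C$
be a sufficiently large constant.
\begin{enumerate}
\item[(a)] If $\nu\ge Cs\log d$, then with unlimited time one bit suffices to detect
with advantage $0.9$, and $O(s\log d)$ bits suffice to $(1,0.9)$-cover.
\item[(b)] Let $K_0=\lceil Cs^2\log d/\nu\rceil$. If $K\ge K_0$, a polynomial-time
protocol with $O(K_0d\log d)$ bits detects with advantage $0.9$ and $(s,0.9)$-covers.
If $K_0=1$, then $O(s\log d)$ bits suffice.
\item[(c)] If $\nu\le d$ and $K\ge Cd/\nu$, a one-round polynomial-time protocol with
$O(d/\nu)$ bits detects with advantage $0.9$.
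\end{enumerate}
\end{proposition}

Assumption~\ref{ass} remains true when $\varepsilon$ is decreased. Hence
Theorem~\ref{thm:main} and Proposition~\ref{prop:upper} determine the exponent for
detection.

\begin{corollary}
Suppose that Conjecture~\ref{conj} and Assumption~\ref{ass} hold, and that
$K\ge Cd/\nu$. Polynomial-time detection with advantage $0.9$ is possible with
$O(d/\nu)$ bits, and impossible with $d^{1-\delta}/\nu$ bits for any fixed $\delta>0$.
If also $\nu\ge Cs\log d$, then one bit suffices with unlimited time.
\end{corollary}

\begin{remark}
In the method of \citet{Chen}, a condition on the sample size of the first machine
replaces any condition on the number of machines. Under the conjecture,
Theorem~\ref{thm:main} identifies the corresponding condition for sparse PCA with a
weak spike. Let $s=d^\xi$ for a fixed $\xi\in(0,1/3)$. Polynomial-time covering with
$O(s\log d)$ bits is possible when $m\gtrsim s^2\log d/\theta^2$. Within
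Assumption~\ref{ass}, it is impossible when $m$ is smaller than this by any fixed power
of $d$. Polynomially many further machines cannot make up the difference.
\end{remark}

\section{Discussions and Future Work}\label{sec:discussion}

Under the planted clique conjecture, we have shown that the computational difficulty
of sparse PCA with a weak spike on one machine becomes a communication cost for the
network, even when the pooled problem is easy.

Three questions remain. First, the bounds match only for detection with many machines.
For covering, a factor $s^2d^{o(1)}$ separates Theorem~\ref{thm:main} from
Proposition~\ref{prop:upper}(b). Second, the simulator needs $m\gg N\gg m\theta^2$, so
it does not reach spikes of constant strength. Third, the proof of
Theorem~\ref{thm:global} uses only Theorem~\ref{thm:local} and the fact that the noise
columns are independent and identically distributed. A similar simulator might
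therefore extend the result to sparse versions of the single index model considered by
\citet{Chen}.

\appendix
\section{Proofs}\label{sec:proofs}

\subsection{Technical lemmas}

We use three published facts.
\begin{enumerate}
\item[(F1)] For $n\ge j$, the singular values of a standard normal $n\times j$ matrix
all lie within $\sqrt j+x$ of $\sqrt n$, with probability at least $1-2e^{-x^2/2}$
\citep{DSz}.
\item[(F2)] If $0\preceq P\preceq I$, then $\E\|P^{1/2}ZP^{1/2}\|\le2\sqrt{\tr P}$. This
is a case of Chevet's inequality \citep{Gordon}.
\item[(F3)] Let $F$ be concave on a convex body that lies between two known concentric
balls. Given evaluation and membership oracles, the density proportional to $e^F$ on
the body can be sampled within total variation $\delta$ in time polynomial in the
dimension, $1/\delta$, $\sup|F|$ and the ratio of the radii \citep{LV}.
\end{enumerate}

The next lemma is due to \citet{Jayram}. We include its short proof.

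\begin{lemma}\label{lem:jayram}
Fix the public coins of a protocol, and give each machine two possible input laws. Let
$\Pi_J$ be the law of the board when the inputs are independent, the machines in $J$ use
their second law, and the others use their first. Then
\[
h^2(\Pi_{[K]},\Pi_\emptyset)\le4\sum_kh^2(\Pi_{\{k\}},\Pi_\emptyset).
\]
\end{lemma}

\begin{proof}
The probability of a given board is a product with one factor for each machine. For
disjoint $I,J$, this gives $\Pi_I\Pi_J=\Pi_\emptyset\Pi_{I\cup J}$ pointwise. With
$v_J=\sqrt{\Pi_J}-\sqrt{\Pi_\emptyset}$, it follows that
$\|v_I-v_J\|=\|v_{I\cup J}\|$.

Add idle machines so that $K$ is a power of two. For a partition of $[K]$ into an even
number $n$ of parts, the sum of $\|v_I-v_J\|^2$ over unordered pairs of parts is at most
$n\sum_I\|v_I\|^2$. A uniform perfect matching of the parts contains each pair with
probability $1/(n-1)$. So the parts can be merged in pairs while $\sum_I\|v_I\|^2$ grows
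by a factor of at most $n/(n-1)$. Start from singletons and repeat. The total factor is
at most $\prod_{j\ge1}(1-2^{-j})^{-1}<4$.
\end{proof}

\begin{lemma}\label{lem:ratio}
We have $\TV(\mathcal W_N(m-1),\mathcal W_N(m))=o(1)$. Also,
$\E_{\mathcal W_N(m-1)}f\le3\,\E_{\mathcal W_N(m)}f+2e^{-\ell^2}$ for every measurable
$f$ with values in $[0,1]$.
\end{lemma}

\begin{proof}
Let $W\sim\mathcal W_N(m)$ and $\psi(x)=\log\E(\det W)^{-x}$. The density ratio of the
two laws is $L=(\det W)^{-1/2}e^{-\psi(1/2)}$. By Bartlett's decomposition, $\det W$ is
a product of independent $\chi^2_{m-j}$ variables, $0\le j<N$. Hence
\[
0\le\psi''(x)=\sum_{j<N}(\log\Gamma)''\Bigl(\frac{m-j}2-x\Bigr)\le\frac{CN}m
\qquad(0\le x\le m/8),
\]
where $\Gamma$ is here the gamma function. Since $\psi(0)=0$ and
$\psi(1/2)\ge\psi'(0)/2$, we obtain $\E L^b\le\exp(Cb^2N/m)$ for $1\le b\le m/4$. The
case $b=2$ gives the first claim. For $b=\ell^2+1$, Markov's inequality shows that
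$\{L>e\}$ has probability at most $2e^{-\ell^2}$ under $\mathcal W_N(m-1)$. This gives
the second claim.
\end{proof}

\begin{lemma}\label{lem:loops}
Under Conjecture~\ref{conj}, every test running in time polynomial in $d$ has advantage
$o(1)$ in distinguishing $\mathsf G_\emptyset(1/2)$ from $\mathsf G_S(1/2)$, where $S$
is a uniform set of size $\kappa$.
\end{lemma}

\begin{proof}
The number $n$ of vertices with a loop has law $\mathrm{Bin}(N,1/2)$ in the first case
and $\kappa+\mathrm{Bin}(N-\kappa,1/2)$ in the second. A unit shift changes
$\mathrm{Bin}(N-\kappa,1/2)$ by $O(N^{-1/2})$ in total variation. So these two laws are
within $O(\kappa/\sqrt N)=o(1)$. Both put mass $1-o(1)$ on $[N/3,N]$. A test with
advantage $c$ therefore has advantage $c-o(1)$ conditionally on some $n\in[N/3,N]$.

The two conditional laws can be generated from the two laws in Conjecture~\ref{conj}.
Put a loop on each of the $n$ vertices, add $N-n$ vertices with no loops and independent
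fair edges, and relabel uniformly. Finally, $\kappa\le\sqrt N d^{-\gamma/2}\le
n^{1/2-\gamma/3}$, and $d$ is polynomial in $n$ by \eqref{eq:par}. A constant advantage
along a subsequence would thus contradict the conjecture.
\end{proof}

\subsection{Proofs for the simulation of one machine}

\subsubsection*{Proof of Lemma~\ref{lem:splice}}

Let $|\mu|\le1/\ell$. The function $\phi_0-q\phi_\mu$ is negative only where
$\mu x-\mu^2/2>\log(1/q)$. Its negative part therefore has mass at most
$e^{-c_0\ell^2}$. Since $\phi_0=q\phi_\mu+(\phi_0-q\phi_\mu)$, the kernel
$\mathrm{RK}(\cdot,\mu)$ maps a Bernoulli$(q)$ bit to $\mathcal N(0,1)$, up to
negligible total variation.

We may assume that $T$ has exactly the law of $F+\beta Z$. Except with negligible
probability, $\max_{ij}|T'_{ij}-T_{ij}|\le3\beta\ell\le\tau/\ell$. Condition on such
$T,T'$. The entries of \eqref{eq:splice} are independent. Outside $S\times S$ they have
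law $\mathcal N(T_{ij},\tau^2)$, up to a negligible error. On $S\times S$ the mask
equals one, so they have law $\mathcal N(T'_{ij},\tau^2)$ exactly, for all $T,T'$.
Averaging over the noise and using $\beta^2+\tau^2=\beta^2\ell^6$ proves both
claims.\qed

\subsubsection*{Proof of Lemma~\ref{lem:heat}}

Put $n=m-1$, $\alpha=\sqrt{N/n}$ and $t=\sigma^2/n$. Then $\alpha,t\le d^{-\gamma}$. Fix
an integer $J$, depending only on $\varepsilon$, such that
\[
\delta:=N^2(\alpha^J+t^J)=o(\eta).
\]
We work with $H=(W-nI)/\sqrt{nN}$ in the space of symmetric matrices with the Frobenius
inner product. Let $(\mathcal B_\tau)$ be Brownian motion on this space with generator
$\Delta/N$, started at zero. Then $\mathcal B_t$ has the law of $\sqrt{t/N}\,\GOE$,
which is $\sigma\,\GOE$ after rescaling. Let $\rho$ be the density of $H$ when
$W\sim\mathcal W_N(n)$. It suffices to find a density $\rho_*$, which can be sampled
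efficiently, whose convolution with the law of $\mathcal B_t$ is within $o(\eta)$ of
$\rho$.

\emph{Step 1: a class of functions.}
Let $\mu_j(H)=N^{-1}\tr H^j$ and $\Omega=\{\|H\|\le5\}$. Call a function \emph{tame} if
it is a polynomial in $\mu_1,\dots,\mu_{j_0}$, where $j_0$, the degree and the
coefficients are bounded in terms of $J$ alone. We have $\nabla\mu_j=jH^{j-1}/N$. For an
orthonormal basis $(e)$ of the symmetric matrices and a symmetric $A$, we have
$\sum_eeAe=(A+(\tr A)I)/2$. These identities give
\[
N\langle\nabla\mu_i,\nabla\mu_j\rangle=ij\,\mu_{i+j-2},\qquad
\frac1N\Delta\mu_j=\frac j2\sum_{i=0}^{j-2}
\Bigl(\mu_i\mu_{j-2-i}+\frac{\mu_{j-2}}N\Bigr).
\]
By the chain rule, $N^{-1}\Delta f$ and $N\langle\nabla f,\nabla g\rangle$ are tame
whenever $f,g$ are. On $\Omega$, each $\nabla\mu_j$ has Frobenius norm $O(N^{-1/2})$ and
each $\nabla^2\mu_j$ has operator norm $O(1/N)$. So a tame $f$ satisfies
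\begin{equation}\label{eq:tame}
|f|\le C,\qquad \|N\nabla f\|\le C,\qquad
-\frac CN\mathrm{Id}\preceq\nabla^2f\preceq\frac CN\mathrm{Id}
\qquad\text{on }\Omega.
\end{equation}

\emph{Step 2: the backward heat equation.}
The Wishart density gives
\[
\log\rho(H)=\text{const}+\frac{n-N-1}2\tr\log(I+\alpha H)-\frac{n\alpha}2\tr H.
\]
Expand the logarithm through degree $J+1$, and use $n\alpha^2=N$. Uniformly on $\Omega$,
\begin{equation}\label{eq:rho}
\log\rho=\text{const}+N^2g_0+O(N^2\alpha^J),
\end{equation}
where
\[
g_0=-\frac{N+1}{2N}\,\alpha\mu_1+\frac12\Bigl(1-\frac{N+1}n\Bigr)
\sum_{j=2}^{J+1}\frac{(-1)^{j-1}\alpha^{j-2}}j\,\mu_j .
\]
Thus $g_0$ equals $-\mu_2/4$ plus $\alpha$ times a tame function. Define tame functions
$g_1,\dots,g_J$ recursively by
\[
(j+1)g_{j+1}=-\frac1N\Delta g_j-\sum_{i=0}^jN\langle\nabla g_i,\nabla g_{j-i}\rangle,
\]
and put $f_\tau=\sum_{j=0}^J\tau^jg_j$. The recursion cancels all powers of $\tau$ below
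$\tau^J$ in
\[
e_\tau:=\partial_\tau f_\tau+\frac1N\Delta f_\tau
+N\langle\nabla f_\tau,\nabla f_\tau\rangle .
\]
Hence $|e_\tau|\le Ct^J$ on $\Omega$ for $0\le\tau\le t$.

Let $\rho_*$ be the density proportional to $\exp(N^2f_t)$ on $\{\|H\|\le4\}$. By
\eqref{eq:tame}, on this set
\[
\nabla^2f_t\preceq N^{-1}\bigl(-1/2+C\alpha+Ct\bigr)\mathrm{Id}\preceq0 .
\]
The set lies between Frobenius balls of radii $4$ and $4\sqrt N$. By (F3), $\rho_*$ can
be sampled within $\eta/d$ in polynomial time.

\emph{Step 3: comparison of two path laws.}
Let $\mathbb W$ be the measure on paths $(H_\tau)_{0\le\tau\le t}$ obtained by starting
the Brownian motion from Lebesgue measure. It is invariant under time reversal. Define
two probability laws on paths.
\begin{itemize}
\item Under $\mathbb Q_1$, $H_0\sim\rho$ and
$dH_\tau=2N\nabla f_\tau(H_\tau)1_\Omega(H_\tau)\,d\tau+d\mathcal B_\tau$.
\item Under $\mathbb Q_2$, $H_t\sim\rho_*$ and $H_{t-\tau}=H_t+\mathcal B_\tau$, with
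$\mathcal B$ independent of $H_t$.
\end{itemize}
Let $\mathcal E$ be the event that the path stays in $\Omega$ and $\|H_t\|\le4$.

By (F1) and L\'evy's maximal inequality,
$\sup_{\tau\le t}\|\mathcal B_\tau\|\le1/2$ except with probability $Ce^{-c_0N}$. So
$\mathbb Q_2(\mathcal E^c)$ is negligible. Under $\mathbb Q_1$, (F1) gives $\|H_0\|\le3$
except with probability $2e^{-c_0N}$. By \eqref{eq:tame}, the drift moves the path by at
most $Ct=o(1)$ in spectral norm. So $\mathbb Q_1(\mathcal E^c)$ is also negligible.

The drift is bounded, so Girsanov's theorem applies. Together with It\^o's formula, it
gives on $\mathcal E$
\begin{align*}
\frac{d\mathbb Q_1}{d\mathbb W}
&=\rho(H_0)\exp\Bigl(N^2\int_0^t\langle\nabla f_\tau,dH_\tau\rangle
-N^3\int_0^t\langle\nabla f_\tau,\nabla f_\tau\rangle\,d\tau\Bigr)\\
&=\rho(H_0)\exp\Bigl(N^2f_t(H_t)-N^2f_0(H_0)-N^2\int_0^te_\tau(H_\tau)\,d\tau\Bigr).
\end{align*}
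Time reversal gives $d\mathbb Q_2/d\mathbb W=\rho_*(H_t)$. By \eqref{eq:rho}, the ratio
of the two densities on $\mathcal E$ is $be^{O(\delta)}$, where $b$ does not depend on
the path. Both laws give $\mathcal E$ probability $1-o(\eta)$, so $b=1+o(\eta)$.
Therefore $\TV(\mathbb Q_1,\mathbb Q_2)=o(\eta)$. Comparing the laws of $H_0$ proves the
lemma, with $V=nI+\sqrt{nN}\,H$ and $H$ sampled from $\rho_*$.\qed

\subsubsection*{Proof of Theorem~\ref{thm:local}}

By \eqref{eq:par}, the value of $\sigma$ in step 8 satisfies
$\sigma^2\le41\,m\,d^{-2\gamma}\ell^{18}\le(m-1)d^{-\gamma}$. So Lemma~\ref{lem:heat}
applies, and every step takes polynomial time.

\emph{The rank-one part.}
Put $z=\Gamma\one_S$. For a vector $v$, let $v_S$ and $v_c$ be the vectors obtained by
setting to zero the coordinates outside $S$ and inside $S$, respectively. Define
\[
y=a_S+z_c .
\]
By (F1), normal and chi-square tail bounds, and \eqref{eq:par}, the following
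inequalities hold except with negligible probability:
\[
\|\Gamma\|\le3\sqrt{N/\kappa}\le r,\qquad \max_i|z_i|\le r,\qquad
\max_i|a_i|\le3r,\qquad \|M\|\le4r .
\]
Condition on such $(a,\Gamma)$, but not on $G$. The four masks are then independent, and
we follow the algorithm using Lemma~\ref{lem:splice}.

The matrices $U_1,U_2$ are independent copies of $\one_S\one_S^\top$ at level $\ell^3$.
So $T_1$ is a copy of $z\one_S^\top$ at level $r\ell^3$. Step 5 erases its block
$S\times S$. Hence $E$ is a copy of $z_c\one_S^\top$ at level $r\ell^6$, independent of
$U_2$. The padding in step 6 is valid because
\[
2\|M\|r\ell^6+\|\Gamma\|^2\ell^3\le9r^2\ell^6 .
\]
Since $M\one_S=a_S+z$, the matrix $T_2$ is a copy of
\[
z_c(a_S+z)^\top+(a_S+z)z_c^\top-zz^\top
=z_ca_S^\top+a_Sz_c^\top+z_cz_c^\top-z_Sz_S^\top .
\]
This matrix agrees with $yy^\top$ outside $S\times S$, while $aa^\top$ agrees with
$yy^\top$ on $S\times S$. The entries of both are at most $9r^2$ in absolute value. So
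$Y$ is a copy of $yy^\top$ at level $9r^2\ell^9$. Up to a negligible error,
$(Y+Y^\top)/2$ therefore has the law of $yy^\top+\sigma\,\GOE$. Removing the
conditioning and applying Lemma~\ref{lem:heat}, we find that the law of $W$ is within
$o(\eta)$ of that of
\begin{equation}\label{eq:gram}
W_0+yy^\top,\qquad W_0\sim\mathcal W_N(m-1)\text{ independent of }y .
\end{equation}
In particular, $W\succeq0$ with probability $1-o(\eta)$.

\emph{Part (ii).}
The laws $\mathsf Q_G$ and $\mathsf P_S$, and their column marginals, are invariant under
left multiplication by orthogonal matrices. Any such law is recovered from the law of
its Gram matrix by the map $W\mapsto OW^{1/2}$. It thus suffices to compare Gram
matrices.

Suppose that $|S|=\kappa$. Then $z\sim\mathcal N(0,I_N)$ is independent of $(w,\chi)$.
Given $\chi$, we have $y\sim\mathcal N(\chi\sqrt{\theta/\kappa}\,\one_S,I_N)$. A sample
from $\mathsf P_S$ is a standard normal matrix plus
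$\sqrt{\theta/\kappa}\,g\one_S^\top$, with an independent $g\sim\mathcal N(0,I_m)$.
Rotating $g$ to the first coordinate axis shows that its Gram matrix has exactly the law
\eqref{eq:gram}. So $\TV(\overline{\mathsf Q},\mathsf P_S)=o(\eta)$, which gives (ii). If
$S=\emptyset$, then $y=0$, and (ii) follows from Lemma~\ref{lem:ratio}.

\emph{Part (i).}
There is nothing to prove if $S=\emptyset$. Otherwise, fix $G$. By the last claim of
Lemma~\ref{lem:splice}, the block $S\times S$ of $W$ has the law of the same block of
\[
V+aa^\top+\sigma\,\GOE .
\]
This law does not depend on $G$, so it equals its average over $G$. By \eqref{eq:gram},
it is within $o(\eta)$ of the law of $X_S^\top X_S$ under $\mathsf P_S$. Whenever
$W\succeq0$, the output satisfies $X_S^\top X_S=W_{S\times S}$. Hence
\[
\TV(\mathsf Q_G^S,\mathsf P_S^S)\le o(\eta)+\Pr(W\not\succeq0\mid G).
\]
Averaging over $G$ proves (i).\qed

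\subsection{Proof for the simulation of a protocol}

\subsubsection*{Proof of Theorem~\ref{thm:global}}

The matrix $G_1$ is used only for machine 1. By Theorem~\ref{thm:local}(ii), we may
replace $A_1$ by genuine data at a cost of $o(1)$ in total variation. After this change,
$A_1$ is independent of $G_2$ and depends on $\pi$ only through $\pi|_S$.

Condition on $\pi|_S$, the public coins, $A_1$ and the private coins of machine 1. The
output is now a function of the board $\Pi$. The set $\Lambda=\pi([N]\setminus S)$ is
still uniform among subsets of $[d]\setminus\pi(S)$ of its size. Given $(G_2,\pi)$, the
inputs of machines $2,\dots,K$ are independent. For $J\subset\{2,\dots,K\}$, let $\Pi_J$
be the law of the board when the machines in $J$ hold simulated data and the others hold
genuine data. The law $\Pi_\emptyset$ depends neither on $G_2$ nor on the rest of $\pi$.

Fix $k\ge2$ and $x\in\R^{m\times N}$. In the ideal experiment, let $\Pi^k(x,\pi)$ be the
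law of the board given that column $\pi(i)$ of $A_k$ equals column $i$ of $x$ for all
$i\in[N]$. Let $\Pi^k(x_S)$ be its law given this only for $i\in S$. Then
\[
\Pi_{\{k\}}=\E_{x\sim\mathsf Q_{G_2}}\Pi^k(x,\pi),\qquad
\Pi_\emptyset=\E_{x\sim\mathsf P_S}\Pi^k(x_S).
\]
Compare both with $\E_{x\sim\mathsf Q_{G_2}}\Pi^k(x_S)$. The triangle inequality and
convexity give
\[
h^2(\Pi_{\{k\}},\Pi_\emptyset)\le
2\,\E_{x\sim\mathsf Q_{G_2}}h^2\bigl(\Pi^k(x,\pi),\Pi^k(x_S)\bigr)
+2\,\TV(\mathsf Q_{G_2}^S,\mathsf P_S^S).
\]
The integrand lies in $[0,1]$ and does not involve $G_2$. Averaging over $G_2$ and using
both parts of Theorem~\ref{thm:local}, we get
\begin{align}
\E_{G_2}h^2(\Pi_{\{k\}},\Pi_\emptyset)
&\le6\,\E_{x\sim\mathsf P_S}h^2\bigl(\Pi^k(x,\pi),\Pi^k(x_S)\bigr)+4\eta\notag\\
&\le3\,I\bigl((A_k)_\Lambda;\Pi\mid(A_k)_{\pi(S)}\bigr)+4\eta .\label{eq:info}
\end{align}
The second step uses $h^2\le\mathrm{KL}/2$. The mutual information is computed for a
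fixed set $\Lambda$ in the ideal experiment, whose law does not depend on $\Lambda$.

In that experiment, the columns of $A_k$ outside $\pi(S)$ are independent of one another
and of $(A_k)_{\pi(S)}$. Since $N\le d/4$, we can draw at least $d/(2N)$ disjoint sets of
such columns, each distributed as $\Lambda$. Mutual information is superadditive over
independent variables, so
\[
\E_\Lambda I\bigl((A_k)_\Lambda;\Pi\mid(A_k)_{\pi(S)}\bigr)\le\frac{2N}d\,I(A_k;\Pi).
\]
For the same reason, $\sum_{k\ge2}I(A_k;\Pi)$ is at most the entropy of $\Pi$, which is at
most $B\log2$. Summing \eqref{eq:info} over $k$ and applying Lemma~\ref{lem:jayram} gives
\[
\E_{G_2,\pi}\,h^2(\Pi_{\{2,\dots,K\}},\Pi_\emptyset)\le17NB/d+16K\eta .
\]
Finally, $K\eta\le1/d$. The inequality $\TV\le\sqrt2\,h$ and Jensen's inequality complete
the proof.\qed

\subsection{Proofs of the communication bounds}

\subsubsection*{Proof of Theorem~\ref{thm:main}}

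Suppose that the protocol succeeds at one of the two tasks for infinitely many $d$, and
restrict to those $d$. Let $G\sim\mathsf G_S(1/2)$, where $S$ is either empty or uniform
of size $\kappa$, and run Algorithm~\ref{alg:global}. This takes polynomial time. By
\eqref{eq:par}, $NB/d\le5d^{-\gamma}$. So by Theorem~\ref{thm:global}, we may compute with
the ideal law of $(\pi,\text{output})$, at a cost of $o(1)$. Since $\kappa\le s$, the
vector $u=\one_{\pi(S)}/\sqrt\kappa$ belongs to the model when $S\neq\emptyset$.

\emph{Detection.} The output of the protocol distinguishes the two cases with advantage
$c-o(1)$. This contradicts Lemma~\ref{lem:loops}.

\emph{Covering.} Let $P$ be the $N\times N$ matrix with
$P_{ij}=\widehat P_{\pi(i)\pi(j)}$, so that $0\preceq P\preceq I$. Make a mask $C_0$ from
the unused matrix $G_0$, and put $U=\Splice(Z,\one\one^\top,1;C_0)$. Given $S$, this is a
copy of $\one_S\one_S^\top$ at level $\ell^3$, independent of $P$. Declare that a clique is
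present if
\[
\tr P\le\kappa^2/\ell^8\qquad\text{and}\qquad\|P^{1/2}UP^{1/2}\|\ge c\kappa/2 .
\]
When the first condition holds, (F2) bounds the conditional mean of
$\ell^3\|P^{1/2}ZP^{1/2}\|$ by $2\kappa/\ell$. This noise term is then below $c\kappa/2$
with conditional probability $1-o(1)$. In particular, if $S=\emptyset$, the test accepts
with probability $o(1)$.

Now let $|S|=\kappa$. In the ideal experiment, $\widehat P$ is independent of
$\pi([N]\setminus S)$ given $\pi(S)$. Therefore
\[
\E\tr P\le\kappa+\frac{Nd^{1-\varepsilon}}{d-\kappa}
=O(\kappa+\kappa^2d^{-3\gamma})=o(\kappa^2/\ell^8),
\]
and the first condition holds with probability $1-o(1)$. With probability at least $c$,
\[
\|P^{1/2}\one_S\one_S^\top P^{1/2}\|=\one_S^\top P\one_S
=\kappa\|\widehat Pu\|^2\ge c\kappa .
\]
So the test accepts with probability at least $c-o(1)$. This again contradicts
Lemma~\ref{lem:loops}.\qed

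\subsubsection*{Proof of Proposition~\ref{prop:upper}}

Let $\Sigma$ be the population covariance and $\widehat\Sigma_k=A_k^\top A_k/m$.

(a) By (F1) and a union bound over supports, with probability $1-o(1)$ every $s$-sparse
unit vector $v$ satisfies $|v^\top(\widehat\Sigma_1-\Sigma)v|\le\theta/40$. Machine 1
maximizes $v^\top\widehat\Sigma_1v$ over these vectors. Comparing the maximum with
$1+\theta/2$ detects the spike. Under $\mathbb P_u$, the maximizer $\hat u$ satisfies
$\langle\hat u,u\rangle^2\ge0.95$. Its support and its rounded entries take $O(s\log d)$
bits.

(b) Each of $K_0$ machines sends the diagonal of $\widehat\Sigma_k$, clipped at $d$ and
rounded to precision $\theta/(40s)$. Since $\theta\ge m^{-1/2}$, this takes $O(d\log d)$
bits per machine. By chi-square concentration, with probability $1-o(1)$ every averaged
entry is within $\theta/(20s)$ of $\Sigma_{ii}$. Under $\mathbb P_u$, we have
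$\Sigma_{ii}=1+\theta u_i^2$ and $\max_iu_i^2\ge1/s$. So comparing the largest average with
$1+\theta/(2s)$ detects the spike. The set $\widehat S$ of the $s$ largest averages
satisfies
\[
\sum_{i\in\widehat S}u_i^2\ge1-\frac{2s}{20s}=0.9,
\]
and we output the projector on these coordinates. If $K_0=1$, machine 1 sends only
$\widehat S$ and its decision.

(c) Each of $\lceil Cd/\nu\rceil$ machines sends the indicator of
$\{\tr\widehat\Sigma_k>d\}$. Under $\mathbb P_0$, $m\tr\widehat\Sigma_k$ has the law of
$\xi_0\sim\chi^2_{md}$. Under any $\mathbb P_u$, it has the law of $\xi_0+\theta\xi_1$,
where $\xi_1\sim\chi^2_m$ is the sum of the first $m$ squares in $\xi_0$. The probability of
sending a one therefore increases by at least
\[
\Pr(md-m\theta/2<\xi_0\le md)-\Pr(\xi_1<m/2)\ge c_0\sqrt{\nu/d}-e^{-c_0m}.
\]
Here we used $m\theta\le\sqrt{md}$, and the fact that the density of $\xi_0$ is at least
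$c_0/\sqrt{md}$ on $[md-\sqrt{md},md]$. The last term is negligible because
$m\ge d^{2\varepsilon}$. By Hoeffding's inequality, thresholding the average of the bits
has advantage at least $0.9$ when $C$ is large.\qed

\end{document}
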